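# A SIMPLE PROOF OF ASYMPTOTIC NORMALITY FOR THE PROJECTION SCORE ESTIMATOR IN HIGH-DIMENSIONAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a simple proof of the main theorem of Cheng, Feng, Huang and Liu (2022), the asymptotic normality of the regularized projection score estimator. The proof conditions on the initial penalized fit and the signs of its residuals. This fixes both nuisance estimators, yet leaves the errors independent. An exact identity then splits the remainder of the discontinuous score into a centered process of fixed dimension and a Lipschitz process, each controlled by a textbook inequality. The growth condition of the original theorem is retained, the treatment variables need only uniformly integrable squares, and the rates of the initial estimators are proved directly.

*Key words and phrases:* Bahadur representation, conditional independence, contraction principle, high dimension, quantile regression.

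## 1. Introduction

Quantile regression (Koenker and Bassett (1978); Koenker (2005)) measures how covariates act on different parts of the distribution of a response. Its score is a step function, so its asymptotic theory cannot rest on a Taylor expansion of the estimating equation. This is a minor obstacle in fixed dimension. It becomes the main one when a high-dimensional nuisance estimator, computed from the same data, is inserted into the step.

Zhang and Zhang (2014), van de Geer et al. (2014), and Ning and Liu (2017) developed inference for a few coefficients of a high-dimensional model with a smooth loss. Cheng et al. (2022) introduced a projection score estimator for quantile regression. Their main result, Theorem 2, states that it is root-$n$ asymptotically normal. With $q$ confounders, of which $s$ are active, their growth condition on $s$ is $s^2\log q=o(n^{1/2})$. They take the properties of the initial estimators from Belloni and Chernozhukov (2011), Obozinski, Wainwright and Jordan (2011), and Wang, Liang and Xing (2013). Their proof is in an online supplement that we have not seen. Our comparisons therefore refer to their stated assumptions and to the arguments used for closely related estimators.

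Belloni, Chernozhukov and Kato (2015, 2019) and Zhao, Kolar and Liu (2014) control the discontinuous score uniformly over a shrinking set of sparse nuisance values, using variance-sensitive maximal inequalities. This route requires $s^3\log^3q=o(n)$. It does not cover the theorem of Cheng et al. (2022), which allows, for example, fixed $s$ and $\log q=n^{2/5}$. Jacobson, Ham and Sherwood (2026) proceed through an oracle property, under a minimum signal condition.

Our proof starts from the fact that a regression quantile does not change when a response moves without crossing the fit. Koenker and Bassett (1978) gave this invariance and the related finite-sample density, which Portnoy (2012) used for refined normal approximations. The invariance implies that the errors remain independent given the fit and the residual signs. This is the regression form of the Markov property of order statistics (David and Nagaraja (2003)). In a similar spirit, Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) use exact calculations with order statistics in panels with fixed effects. Our contribution is to combine the conditional independence with identity (4.2) below, which removes the discontinuity from the high-dimensional part of the problem.

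As a result, we need no variance-sensitive inequality for the score, no uniformity over the projection matrix, no sparse eigenvalue bounds, and no sparsity or support recovery for the estimated projection. A high-dimensional class of indicators appears only once, in a crude law of large numbers used for consistency.

Section 2 defines the estimator, and Section 3 states the theorem. Section 4 presents the three lemmas behind it, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

## 2. Projection Score Estimation

Let $(y_i,x_i,z_i)$, $i=1,\ldots,n$, be independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^q$, where $d$ is fixed and $q\to\infty$. Write $w=(x',z')'$. The model is
$$
y=x'\beta_0+z'\eta_0+\varepsilon,\qquad P(\varepsilon<0\mid w)=\tau\in(0,1). \tag{2.1}
$$
Let $F_i$ and $f_i$ be the distribution function and density of $\varepsilon_i$ given $w_i$. Put $\psi_\tau(a)=\tau-I(a<0)$ and $\rho_\tau(a)=a\psi_\tau(a)$. The initial fit is
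$$
(\tilde\beta,\tilde\eta)=\operatorname*{argmin}_{\beta,\eta}\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i'\beta-z_i'\eta)+\lambda_1\|\eta\|_1. \tag{2.2}
$$
The projection matrix $H_0=E(xz')\{E(zz')\}^{-1}$ is estimated by
$$
\tilde H=\operatorname*{argmin}_{H\in\mathbb R^{d\times q}}\ \frac1{2n}\sum_{i=1}^n\|x_i-Hz_i\|^2+\lambda_2\operatorname{pen}(H), \tag{2.3}
$$
where $\operatorname{pen}(H)$ sums either the $\ell_1$ norms or the Euclidean norms of the columns of $H$. Both choices are covered below.

Set $v_i=x_i-H_0z_i$ and $\tilde v_i=x_i-\tilde Hz_i$. The projection score estimator is any statistic $\hat\beta$ satisfying
$$
\frac1n\sum_{i=1}^n\psi_\tau(y_i-x_i'\hat\beta-z_i'\tilde\eta)\,\tilde v_i=o_p(n^{-1/2}). \tag{2.4}
$$
We write $\hat b=\hat\beta-\beta_0$, $\tilde b=\tilde\beta-\beta_0$, $\tilde\delta=\tilde\eta-\eta_0$, and
$$
\hat a_i=x_i'\hat b+z_i'\tilde\delta,\qquad t_i=x_i'\tilde b+z_i'\tilde\delta,\qquad \ell=\sqrt{\frac{\log q}{n}},\qquad L=\log(nq).
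$$
Further, $\|a\|_n^2=n^{-1}\sum_i\|a_i\|^2$, and $C$ denotes constants that do not depend on $n$.

## 3. Asymptotic Normality

We use the following parts of the assumptions of Cheng et al. (2022), with their numbering and with $1\le s,s_h\le q$.

(A1) $z\sim N(0,\Sigma_z)$, and the eigenvalues of $E(ww')$ lie in a fixed interval $[c_\Lambda,C_\Lambda]\subset(0,\infty)$.

(A2) $\eta_0$ has at most $s$ nonzero entries, and $\lambda_1=O(\ell)$.

(A3) Each row of $H_0$ has at most $s_h$ nonzero entries, $(s\vee s_h)^2\log q=o(n^{1/2})$, and $\lambda_2=O(\ell)$.

(A4) Uniformly in $w_i$, we have $0<f_{\min}\le f_i(0)\le f_{\max}<\infty$, and $|f_i(a)-f_i(0)|\le C|a|^{1/2}$ for $a$ near zero.

(A5) With the supremum taken over all choices of $\zeta_i$ between $0$ and $\hat a_i$,
$$
\Lambda_n:=\sup_{\zeta}\max_{j\le q}\Big\|\frac1n\sum_{i=1}^nf_i(\zeta_i)v_iz_{ij}\Big\|=o_p\big(s^{-1}(\log q)^{-1/2}\big).
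$$

(A6) $Q=E\{f_1(0)v_1x_1'\}$ is invertible.

The original (A5) asks for the displayed bound throughout a set of matrices containing $H_0$; we need it at $H_0$ only. We do not use the other conditions in the original (A5), the bound on an inverse covariance submatrix in (A3), or the bounds on the coefficients in (A1).

The original statement leaves three points implicit, which we fix as follows.

- The penalties satisfy $\lambda_1\wedge\lambda_2\ge A\ell$, for a large constant $A=A(d,C_\Lambda)$. Some lower bound is necessary: if $\lambda_2=0$ and $q\ge n$, every $\beta$ solves (2.4).
- Since the model varies with $n$, we take $\|x\|^2$ to be uniformly integrable, which is automatic when the law of $x$ is fixed. The matrices $Q$ and $D=\tau(1-\tau)E(v_1v_1')$ are fixed or convergent. In the latter case, (A6) and the limit law refer to their limits.
- If (2.2) has several minimizers, the one of least Euclidean norm is used.

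**Theorem 1** (Cheng et al. (2022), Theorem 2)**.** *Suppose that* (2.1) *and* (A1)–(A6) *hold. Then*
$$
n^{1/2}(\hat\beta-\beta_0)=Q^{-1}n^{-1/2}\sum_{i=1}^n\psi_\tau(\varepsilon_i)v_i+o_p(1)\xrightarrow{L}N(0,Q^{-1}DQ'^{-1}).
$$

The theorem applies to any solution of (2.4). Consistency of $\hat\beta$ is obtained in the course of the proof.

## 4. Conditioning on the Initial Fit

The first lemma collects the usual properties of the initial estimators. Let $J=\{i:\varepsilon_i=t_i\}$ index the observations interpolated by (2.2). Let $\sigma_i$ be independent random signs, and let $E_\sigma$ denote expectation over them.

**Lemma 1.** *Assume* (A1)–(A4).

(a) *With probability tending to one, $\|\tilde b\|_1+\|\tilde\delta\|_1\le Cs\ell$, $\|\tilde\eta\|_0\le Cs$, and $|J|\le Cs$.*

(b) *We have $\|\tilde v-v\|_n=O_p(\sqrt{s_hL/n})$, and $E_\sigma\|\sum_i\sigma_i\tilde v_{ik}z_i\|_\infty=O_p(\sqrt{nL})$ for each $k\le d$.*

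By (A4), there is a constant $\kappa>0$ such that $f_{\min}/2\le f_i\le2f_{\max}$ on $[-3\kappa,3\kappa]$. Since $0\le F_i\le1$, it follows that
$$
|F_i(a)-\tau|\le C|a|\quad\text{for all }a\in\mathbb R. \tag{4.1}
$$
It also follows that the variables
$$
\omega_i^-=\frac{I(\varepsilon_i<-2\kappa)}{F_i(-2\kappa)},\qquad \omega_i^+=\frac{I(\varepsilon_i>2\kappa)}{1-F_i(2\kappa)}
$$
are bounded. Both have mean one given $w_i$.

We must control increments of the centered indicator $\xi_i(a)=I(\varepsilon_i<a)-F_i(a)$. Cut the interval from $0$ to $a$ at a point $t$. The two pieces have signed probabilities
$$
G_i^-(a,t)=F_i(a\wedge t)-F_i(0\wedge t),\qquad G_i^+(a,t)=F_i(a\vee t)-F_i(0\vee t),
$$
which sum to $F_i(a)-\tau$. We cut at the fitted point $t_i$, and compare each piece with the fixed tail on the same side. This gives the exact identity
$$
\xi_i(a)-\xi_i(0)=N_i(a)+S_i(a,t_i), \tag{4.2}
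$$
where
$$
\begin{aligned}
N_i(a)&=\{I(\varepsilon_i<a)-I(\varepsilon_i<0)\}-\{\omega_i^-G_i^-(a,t_i)+\omega_i^+G_i^+(a,t_i)\},\\
S_i(a,t)&=(\omega_i^--1)G_i^-(a,t)+(\omega_i^+-1)G_i^+(a,t).
\end{aligned}
$$
The function $S_i$ is Lipschitz on $[-2\kappa,2\kappa]^2$. The jump is confined to $N_i$, which remains centered after the nuisance estimators have been fixed. To state this, let $\mathcal F$ be generated by the covariates, $(\tilde\beta,\tilde\eta)$, and the signs in $\{-,0,+\}$ of the residuals $\varepsilon_i-t_i$.

**Lemma 2.** *Given $\mathcal F$, the errors $\varepsilon_i$, $i\notin J$, are independent, and each has the law $F_i$ conditioned to its observed side of $t_i$. Moreover, $E\{N_i(a)\mid\mathcal F\}=0$ for $i\notin J$ and all $|a|\le2\kappa$.*

These facts yield the required equicontinuity, in the form used by Huber (1967) and Pakes and Pollard (1989).

**Lemma 3.** *Assume* (A1)–(A4). *If $\hat b=o_p(1)$, then*
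$$
\sum_{i=1}^n\tilde v_i\{\xi_i(\hat a_i)-\xi_i(0)\}=o_p(n^{1/2}+n\|\hat b\|).
$$

## 5. Conclusion

Conditioning on the penalized fit makes the nuisance estimators constant without splitting the sample. It shifts the mean of the score, and identity (4.2) accounts for this shift by a Lipschitz process. The argument depends on the initial estimator being the exact solution of (2.2).

The proof also shows where the growth condition is used. Only the bound for the interpolated observations needs $s^2L=o(n^{1/2})$. All other steps need only $(s\sqrt{s_h}+s_h)L=o(n^{1/2})$. If $x$ is uniformly sub-Gaussian, the latter condition handles the interpolated observations as well, because
$$
\sum_{i\in J}\|\tilde v_i\|\le|J|\max_i\|v_i\|+(n|J|)^{1/2}\|\tilde v-v\|_n=o_p(n^{1/2}).
$$
For such $x$ and bounded $s_h$, the growth condition in (A3) can therefore be relaxed to $s\log(nq)=o(n^{1/2})$, the order familiar from smooth losses.

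## Supplementary Material

### S1. Preliminaries

We use two textbook inequalities.

**(T1) Symmetrization and contraction** (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). Let $\Phi\ge0$ be convex and nondecreasing. For independent integrable processes $X_i$,
$$
E\Phi\Big(\sup\Big|\sum_i(X_i-EX_i)\Big|\Big)\le E\Phi\Big(2\sup\Big|\sum_i\sigma_iX_i\Big|\Big).
$$
For bounded $T\subset\mathbb R^n$ and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$,
$$
E\Phi\Big(\sup_{a\in T}\Big|\sum_i\sigma_i\phi_i(a_i)\Big|\Big)\le E\Phi\Big(2\sup_{a\in T}\Big|\sum_i\sigma_ia_i\Big|\Big).
$$

**(T2) The Vapnik–Chervonenkis bound.** Let $g_i$ be independent random monotone functions, and let $u_i$ be fixed vectors. Suppose that $B$ lies in a union of $N$ subspaces of dimension $k$, and that $|g_i(u_i'b)|\le\Gamma_i$ on $B$. Then
$$
E\sup_{b\in B}\Big|\sum_i\{g_i(u_i'b)-Eg_i(u_i'b)\}\Big|\le C\Big\{(k+\log N)\sum_iE\Gamma_i^2\Big\}^{1/2}.
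$$
This is symmetrization followed by Theorem 2.6.7 and Corollary 2.2.8 of van der Vaart and Wellner (1996). The VC index is $O(k+\log N)$, because each inequality $g_i(u_i'b)>y$ is decided by the sign of an affine function of $b$, and $m\ge k$ such functions have at most $N(2em/k)^k$ sign patterns on $B$.

We also record three consequences of the assumptions. First,
$$
(s\vee s_h)^2L=o(n^{1/2}). \tag{S.1}
$$
If $q>n^{1/5}$, this follows from $L\le6\log q$; otherwise, it follows from $s\vee s_h\le q$.

Second, Gaussian tails and Bernstein's inequality give, with probability tending to one,
$$
\max_i\|z_i\|_\infty\le C\sqrt L,\qquad \max_{j,k}\Big|\frac1n\sum_iz_{ij}z_{ik}-(\Sigma_z)_{jk}\Big|\le C\ell. \tag{S.2}
$$

Third, $\|v_1\|^2$ is uniformly integrable, because $H_0z$ is Gaussian and $E\|H_0z\|^2\le E\|x\|^2$. Put $m_i=\|x_i\|+\|v_i\|+\|\tilde v_i\|$. By Lemma 1(b), $\|m\|_n=O_p(1)$, and for random index sets $K$,
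$$
|K|=o_p(n)\quad\Longrightarrow\quad\sum_{i\in K}m_i^2=o_p(n). \tag{S.3}
$$
To see this, replace $\tilde v_i$ by $v_i$ and truncate at a large constant. The proof of Lemma 1 does not use (S.3).

We write $E_w$ for expectation given the covariates. The $\tilde v_i$ are constants under $E_w$, since (2.3) does not involve the responses.

### S2. Proof of Lemma 2

Fix the covariates. Move the errors $\varepsilon_i$, $i\notin J$, keeping each strictly on its side of $t_i$. Near $(\tilde\beta,\tilde\eta)$, the objective in (2.2) changes only by a constant. By convexity, being the minimizer of least norm is a local property. Hence the fit and the residual signs do not change.

Now fix an index set $J_0$ and the errors indexed by it. By the preceding paragraph, the values of the other errors for which $J=J_0$ form a disjoint union of open boxes, one for each value of the fit and signs. Each box is a product of half-lines with endpoints $t_i$. Being open and disjoint, the boxes are countable in number. A product measure conditioned on a box is the product of its conditioned factors. This proves the first claim.

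For the second, fix $t=t_i$ and suppose that the observed side is $(-\infty,t)$. Integrate over this side against $F_i$.

- The integral of $I(\varepsilon_i<a)-I(\varepsilon_i<0)$ is $G_i^-(a,t)$.
- The integral of $\omega_i^-$ is one unless $t<-2\kappa$, in which case $G_i^-(a,t)=0$.
- The integral of $\omega_i^+$ is zero unless $t>2\kappa$, in which case $G_i^+(a,t)=0$.

Thus $N_i(a)$ integrates to zero. The other side is symmetric. ∎

### S3. Proof of Lemma 3

Let $c_i$ be a fixed coordinate of $\tilde v_i$. Let $r=Cs\ell$ be the bound in Lemma 1(a), and put $h=Cr\sqrt L$, with $C$ from (S.2). Then $sh\to0$ by (S.1), and $hn^{1/2}\to\infty$. Choose a deterministic $\gamma\to0$ with $\gamma\ge r$ and $P(\|\hat b\|\le\gamma)\to1$. We may assume that $\|\hat b\|\le\gamma$, and that the $\mathcal F$-measurable events in Lemma 1(a) and (S.2) hold.

Let $\langle y\rangle$ be $y$ clipped to $[-\kappa,\kappa]$, and define
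$$
a_i(b,\delta)=\langle x_i'b\rangle+z_i'\delta,\qquad e_i(u)=h+\min(\kappa,u\|x_i\|)\quad(u\ge0).
$$
On $\Theta=\{(b,\delta):\|b\|\le\gamma,\ \|\delta\|_1\le r\}$, we have $|a_i(b,\delta)|\le e_i(\|b\|)\le2\kappa$ for large $n$. Applying (S.3) to $\{i:\|x_i\|>\gamma^{-1/2}\}$ gives
$$
\sum_ic_i^2e_i(\gamma)=o_p(n). \tag{S.4}
$$

Replacing $\hat a_i$ by $a_i(\hat b,\tilde\delta)$ changes the sum in the lemma by at most
$$
2\kappa^{-1}\|\hat b\|\sum_im_i^2I(\|x_i\|\|\hat b\|>\kappa)=o_p(n\|\hat b\|),
$$
again by (S.3). We make this replacement and apply (4.2).

After multiplication by $c_i$, each of the two braces defining $N_i(a_i(b,\tilde\delta))$ is monotone in $x_i'b$. Each is bounded in absolute value by $\Gamma_i(\|b\|)$, where
$$
\Gamma_i(u)=|c_i|\{I(|\varepsilon_i|\le e_i(u))+Ce_i(u)\}.
$$
Note that $\Gamma_i(u)\le C|c_i|$ and $E_w\Gamma_i(u)\le C|c_i|e_i(u)$.

*Step 1: The terms $N_i$ with $i\notin J$.* Given $\mathcal F$, the vector $\tilde\delta$ is fixed, and these terms are independent and centered by Lemma 2. Apply (T2), with $k=d$ and $N=1$, to each brace. The two means cancel, so
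$$
E\Big\{\sup_{\|b\|\le\gamma}\Big|\sum_{i\notin J}c_iN_i(a_i(b,\tilde\delta))\Big|\ \Big|\ \mathcal F\Big\}\le C\Big[\sum_iE\{\Gamma_i^2(\gamma)\mid\mathcal F\}\Big]^{1/2}.
$$
The sum on the right has $E_w$-expectation $o_p(n)$, by (S.4). Hence the supremum is $o_p(n^{1/2})$.

*Step 2: The terms $N_i$ with $i\in J$.* Let $K=\{i:|c_i|>hn^{1/2}\}$. The indices in $J\setminus K$ contribute at most $Cshn^{1/2}=o(n^{1/2})$. The others contribute at most $2\sum_{i\in K}\Gamma_i(\|\hat b\|)$.

By (S.3), $\sum_{i\in K}m_i^2=o_p(n)$. Therefore (T2), with $k=N=1$, shows that $\sum_{i\in K}\Gamma_i(u)$ is within $o_p(n^{1/2})$ of its $E_w$-expectation, uniformly in $u\ge0$. That expectation is at most
$$
C\sum_{i\in K}|c_i|(h+u\|x_i\|)\le C(n^{-1/2}+u)\sum_{i\in K}m_i^2.
$$
At $u=\|\hat b\|$, this is $o_p(n^{1/2}+n\|\hat b\|)$.

*Step 3: The terms $S_i$.* We may replace $t_i$ by $a_i(\tilde b,\tilde\delta)$. Indeed, if these two numbers differ, then both are at least $0\vee a_i(\hat b,\tilde\delta)$, or both are at most $0\wedge a_i(\hat b,\tilde\delta)$. In either case they give the same $G_i^\pm$. It thus suffices to bound
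$$
W=\sup_{\theta,\theta^*\in\Theta}\Big|\sum_ic_iS_i(a_i(\theta),a_i(\theta^*))\Big|.
$$
Given the covariates, the summands are independent and centered. The factors $\omega_i^\pm-1$ are bounded, $\phi_i=F_i-\tau$ is Lipschitz on $[-2\kappa,2\kappa]$, and
$$
G_i^-(a,t)=\phi_i(a-(a-t)_+)-\phi_i(0\wedge t),\qquad G_i^+(a,t)=\phi_i(a)-G_i^-(a,t).
$$
So $S_i$ is built from $a$ and $t$ by a fixed number of sums and Lipschitz maps vanishing at zero. A nonzero weight $c_i$ is absorbed by using $y\mapsto c_i\phi(y/c_i)$ in place of each such map $\phi$. Repeated use of (T1) gives
$$
E_wW\le CE_\sigma\sup_{\theta\in\Theta}\Big|\sum_i\sigma_ic_ia_i(\theta)\Big|\le CrE_\sigma\Big\|\sum_i\sigma_ic_iz_i\Big\|_\infty+CE_\sigma\sup_{\|b\|\le\gamma}\Big|\sum_i\sigma_ic_i\langle x_i'b\rangle\Big|.
$$
The first term is $O_p(hn^{1/2})=o_p(n^{1/2})$ by Lemma 1(b). The second is $o_p(n^{1/2})$ by (T2) and (S.4). ∎

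### S4. Proof of Theorem 1

Put $\bar f_i=\int_0^1f_i(u\hat a_i)\,du$. Then $F_i(\hat a_i)-\tau=\bar f_i\hat a_i$, and $0\le\bar f_i\le C$ by (4.1). Integrating (A5) along $\zeta_i=u\hat a_i$, and using Lemma 1, (S.1), and (S.2), we obtain
$$
\Big\|\frac1n\sum_i\bar f_i\tilde v_iz_i'\tilde\delta\Big\|\le\|\tilde\delta\|_1\Big(\Lambda_n+C\|\tilde v-v\|_n\max_j\|z_{\cdot j}\|_n\Big)=o_p(n^{-1/2}).
$$
Since $\psi_\tau(\varepsilon_i-\hat a_i)=-\xi_i(\hat a_i)-\bar f_i\hat a_i$, equation (2.4) becomes
$$
\hat Q\hat b=-\frac1n\sum_i\tilde v_i\xi_i(\hat a_i)+o_p(n^{-1/2}),\qquad \hat Q=\frac1n\sum_i\bar f_i\tilde v_ix_i'. \tag{S.5}
$$

We next show that $\hat Q=Q+o_p(1)$. In (A5), take $\zeta_i=u\hat a_i$ on an arbitrary index set and $\zeta_i=0$ elsewhere. Subtract the choice $\zeta\equiv0$ and integrate over $u$. This shows that, for each $k\le d$, every partial sum of $n^{-1}(\bar f_i-f_i(0))v_{ik}z_{i1}$ is at most $2\Lambda_n$ in absolute value. Summing the positive and negative terms separately gives
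$$
\frac1n\sum_i|\bar f_i-f_i(0)|\,\|v_i\|\,|z_{i1}|\le4d\Lambda_n.
$$
The set $K=\{i:\|x_i\|>(\log q)^{1/2}|z_{i1}|\}$ has size $o_p(n)$, because $z_{i1}$ is normal with variance at least $c_\Lambda$. Hence, by (A5) and (S.3),
$$
\frac1n\sum_i|\bar f_i-f_i(0)|\,\|v_i\|\,\|x_i\|\le4d(\log q)^{1/2}\Lambda_n+\frac Cn\sum_{i\in K}m_i^2=o_p(1).
$$
Lemma 1(b) and the law of large numbers now give $\hat Q=Q+o_p(1)$.

By Lemma 1(a), the vector $(\hat b,\tilde\delta)$ has at most $Cs$ nonzero entries, with probability tending to one. Apply (T2), given the covariates, with $g_i(a)=\tilde v_{ik}I(\varepsilon_i<a)$, $u_i=w_i$, and $B$ the set of all such sparse vectors. It shows that the right side of (S.5) is $O_p(s^{1/2}\ell)$. Thus $\hat b=o_p(1)$ by (A6).

Lemma 3 now applies. We have $-\xi_i(0)=\psi_\tau(\varepsilon_i)$, and
$$
E_w\Big\|n^{-1/2}\sum_i\psi_\tau(\varepsilon_i)(\tilde v_i-v_i)\Big\|^2\le\|\tilde v-v\|_n^2=o_p(1).
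$$
Consequently, (S.5) yields
$$
Q\,n^{1/2}\hat b=n^{-1/2}\sum_i\psi_\tau(\varepsilon_i)v_i+o_p(1+n^{1/2}\|\hat b\|).
$$
The first term on the right converges to $N(0,D)$ by Lindeberg's theorem. Hence $n^{1/2}\hat b=O_p(1)$, the remainder is $o_p(1)$, and the theorem follows. ∎

### S5. Proof of Lemma 1

The rate arguments are the standard convexity arguments for the Lasso (Bühlmann and van de Geer (2011), Chapter 6). Belloni and Chernozhukov (2011) proved rate and sparsity bounds of this kind under different conditions.

*Part (a).* For $\Delta=(b,\delta)$, let
$$
M_n(\Delta)=\frac1n\sum_i\{\rho_\tau(\varepsilon_i-w_i'\Delta)-\rho_\tau(\varepsilon_i)\},\qquad M(\Delta)=EM_n(\Delta)=E\int_0^{w_1'\Delta}\{F_1(a)-\tau\}\,da.
$$
By (4.1), $0\le M(\Delta)\le C_1\|\Delta\|^2$. The variables $(w'e)^2$, $\|e\|=1$, are uniformly integrable. So, in a fixed neighborhood of zero and for a constant $c_0>0$,
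$$
M(\Delta)\ge\tfrac14f_{\min}E\{(w'\Delta)^2I(|w'\Delta|\le\kappa)\}\ge c_0\|\Delta\|^2.
$$
For any deterministic $R>0$, (T1) with $\Phi(y)=\{8y/(\lambda_1R)-1\}_+$ gives
$$
P\Big(\sup_{\|\Delta\|_1\le R}|M_n-M|>\frac{\lambda_1R}4\Big)\le E\Big(\frac{32}{\lambda_1}\Big\|\frac1n\sum_i\sigma_iw_i\Big\|_\infty-1\Big)_+\to0. \tag{S.6}
$$
The convergence holds for large $A$, because the $z$-block of the average is exactly $N(0,\Sigma_z/n)$, and the $x$-block has expected norm $O(n^{-1/2})=o(\lambda_1)$.

Take $R=2(s+d)\lambda_1/c_0$, which tends to zero, and write $\tilde\Delta=(\tilde b,\tilde\delta)$. Suppose that $\|\tilde\Delta\|_1>R$. By convexity, some $\Delta$ with $\|\Delta\|_1=R$ has a penalized objective no larger than that at zero. Outside the event in (S.6),
$$
0\ge M_n(\Delta)+\lambda_1(\|\eta_0+\delta\|_1-\|\eta_0\|_1)\ge c_0\|\Delta\|^2+\tfrac34\lambda_1R-2\lambda_1\sqrt{s+d}\,\|\Delta\|\ge\tfrac14\lambda_1R.
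$$
This contradiction proves the rate.

For sparsity, put $u=\lambda_1/(4C_1)$, and let $m=O(s)$ be the least integer exceeding $5R/(2u)$. Suppose that $\tilde\eta$ has at least $m$ nonzero entries. Let $e\in\mathbb R^{d+q}$ carry the signs of $m$ of them and vanish elsewhere. By optimality, $M_n$ has a subgradient $-\lambda_1g$ at $\tilde\Delta$, with $\|g\|_\infty\le1$ and $g'e=m$. Using (S.6) at the radii $um$ and $R$,
$$
\tfrac12\lambda_1um\ge M_n(-ue)\ge M_n(\tilde\Delta)+\lambda_1g'(ue+\tilde\Delta)\ge\lambda_1um-\tfrac54\lambda_1R.
$$
This contradicts the choice of $m$.

Finally, $|J|\le d+\|\tilde\eta\|_0$ almost surely. Otherwise, a subvector of the responses would lie in one of finitely many proper subspaces determined by the covariates, an event of conditional probability zero.

*Part (b).* We first bound the noise in (2.3). Let $(V_i,z_i)$ be independent copies of $(V,z)$, where $E(Vz)=0$, $EV^2\le C_\Lambda$, and $V^2$ is uniformly integrable. We claim that, on an extended probability space, $\sum_iV_iz_i=T_1+T_2$, where
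$$
P\big(\|T_1\|_\infty>Cn\ell\big)\to0,\qquad E\|T_1\|_\infty\le Cn\ell,\qquad E\|T_2\|\le C\sqrt{n\log n}. \tag{S.7}
$$
If $V$ is independent of $z$, the sum is conditionally Gaussian, and the claim holds with $T_2=0$. The next two paragraphs are needed only because (A1) allows arbitrary dependence with just two moments of $x$.

We use the inequality of Talagrand (1996): a law with relative entropy $\mathcal K$ with respect to $N(0,\Sigma_z)$ can be coupled with $N(0,\Sigma_z)$ at mean squared distance at most $2C_\Lambda\mathcal K$. Put $V_i^\circ=\lfloor nV_i\rfloor/n$, $p_k=P(nV_i^\circ=k)$, and $\pi_i=p_{nV_i^\circ}$. Given $V_i^\circ$, the law of $z_i$ has density at most $1/\pi_i$ with respect to $N(0,\Sigma_z)$. Hence there are $g_i\sim N(0,\Sigma_z)$, independent of $V_i^\circ$ and constructed independently over $i$, with
$$
E(\|z_i-g_i\|^2\mid V_i^\circ)\le2C_\Lambda\log(1/\pi_i).
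$$

Let $T_2$ be the centered sum of the $V_i^\circ(z_i-g_i)$. Then $T_1$ is the conditionally Gaussian sum $\sum_iV_i^\circ g_i$ plus the centered sum of the $(V_i-V_i^\circ)z_i$. The latter has expected maximum norm at most $2E\|z\|_\infty=o(n\ell)$, so the bounds on $T_1$ hold. By symmetrization and the Cauchy–Schwarz and Jensen inequalities,
$$
E\|T_2\|\le CE\Big\{\sum_i(V_i^\circ)^2\log\frac1{\pi_i}\Big\}^{1/2}\le C\Big\{nE\max_i\log\frac1{\pi_i}\Big\}^{1/2}\le C\Big\{4n\log\Big(n\sum_kp_k^{3/4}\Big)\Big\}^{1/2}.
$$
Since $p_k\le Cn^2/k^2$ for $k\ne0$, this proves (S.7).

Now put $U=\tilde H-H_0$, and apply (S.7) to each coordinate of $v_i$. For large $A$, with probability tending to one, the terms $T_1$ contribute at most $\lambda_2\operatorname{pen}(U)/2$ to $n^{-1}\sum_iv_i'Uz_i$. Also, $H_0$ has at most $ds_h$ nonzero columns, so
$$
\operatorname{pen}(H_0)-\operatorname{pen}(\tilde H)\le2d\sqrt{s_h}\,\|U\|_F-\operatorname{pen}(U),
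$$
where $\|\cdot\|_F$ is the Frobenius norm. Comparing the objective (2.3) at $\tilde H$ and $H_0$ therefore gives
$$
\|Uz\|_n^2+\lambda_2\operatorname{pen}(U)\le\mu\|U\|_F,\qquad \mu=4d\sqrt{s_h}\,\lambda_2+O_p\Big(\sqrt{\frac{\log n}{n}}\Big)=O_p\Big(\sqrt{\frac{s_hL}{n}}\Big).
$$
By (S.2),
$$
\|Uz\|_n^2\ge c_\Lambda\|U\|_F^2-C\ell\operatorname{pen}(U)^2\ge(c_\Lambda-C\mu^2/\ell)\|U\|_F^2,
$$
and $\mu^2/\ell=o_p(1)$ by (S.1). The last two displays give $\|\tilde v-v\|_n=\|Uz\|_n=O_p(\sqrt{s_hL/n})$.

Finally, (S.7) with $V_i=\sigma_iv_{ik}$ gives $E\|\sum_i\sigma_iv_{ik}z_i\|_\infty\le C\sqrt{nL}$. The bound for a maximum of $2q$ sub-Gaussian variables gives
$$
E_\sigma\Big\|\sum_i\sigma_i(\tilde v_{ik}-v_{ik})z_i\Big\|_\infty\le\sqrt{2n\log(2q)}\,\|\tilde v-v\|_n\max_i\|z_i\|_\infty=o_p(\sqrt{nL}),
$$
by (S.1) and (S.2). Adding the two bounds completes the proof. ∎
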